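\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Can long memory calm a crowd?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the yield sharing game of Burridge, Gao and Mao, a population starts to oscillate once its memory passes a critical length. We ask what happens when the memory $T$ is far longer than this. For the deterministic delay equation of the game, with all agents sharing one memory length, we prove that the answer changes at an explicit critical temperature. Above it, every solution converges once $T$ is large enough. Below it, for all large $T$, the stable equilibrium coexists with a cycle of period $T+\ln(T/2)+o(1)$, in which each urn in turn is drained to a fraction of order $T^{-1/2}e^{-T/2}$. This cycle can exist at temperatures where no memory length produces a Hopf bifurcation.
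\end{abstract}

\maketitle

\emph{Introduction} -- Animals and traders who share a resource judge it by what it has paid in the past, and their combined response changes what it pays next. The minority game \cite{Cha97} is the best known model of this feedback. There, and in congestion games, discounting old payoffs alters the stability of play and can produce discontinuous transitions \cite{Mar01,Cha08,Bie22}. Burridge, Gao and Mao \cite{BGM15} studied agents who choose between two urns, at inverse temperature $\beta$, using the mean payoff over a window of fixed length. They derived a delay equation for the population and found a Hopf bifurcation as the window grows. Similar bifurcations occur in the Rock Scissors Paper and Hawk Dove games \cite{Bur15,BGM17}, and in queues whose customers are shown a moving average \cite{Pen16,Nov19}. The stability region of the underlying linear equation is known \cite{Fun06}. These analyses of windowed memory are local: they concern the equilibrium and the small cycles born from it.

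In this Letter we ask whether very long memory brings the population to rest from \emph{every} starting point. Linear theory suggests that it should, since the equilibrium is stable for long windows at any temperature. We prove that the nonlinear answer depends on temperature. If one urn yields $\omega$ times as much as the other, the dividing value $\beta_c$ is the root of
\begin{equation}
e^{-\omega\beta_c/2}+e^{-\beta_c/2}=1. \label{betac}
\end{equation}
For $\omega=2$, the ratio used in \cite{BGM15}, this is twice the logarithm of the golden ratio, $\beta_c\approx0.962$. The mechanism combines shared yields with abrupt forgetting. An almost empty urn pays a windfall to its few occupants. When that windfall drops out of the window, the agents desert the urn and so create it again. In a cold population each repetition overshoots enough to keep the process going.

Our results concern the delay equation, in the limit of long memory at fixed $\beta$ and $\omega$. The proofs draw on several older ideas. One functional combines the energy of \cite{BGM15} with the potential used for logit dynamics \cite{Hof07}. Another is suggested by string stability of traffic \cite{Swa96}, because the cumulative payoff difference follows its own past as a car follows its leader in the optimal velocity model \cite{Ban95}. Obtaining cycles as fixed points of a return map goes back to Jones \cite{Jon62}, and exponentially large spikes are familiar from the delayed logistic equation \cite{Fow82}, where the equilibrium is unstable at long delay.

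\medskip
\emph{Model definition} -- Let $\phi$ be the fraction of agents in urn 1, and put $a=\omega/2$ and $b=1/2$, where $\omega\ge1$. The mean payoffs per agent, and their totals over the window, are
\[
\pi_1=\frac a\phi,\qquad \pi_2=\frac b{1-\phi},\qquad Y_i(t)=\int_{t-T}^t\pi_i(s)\,ds .
\]
In \cite{BGM15} agents remember $\tau$ rounds and reconsider their choice at rate $\epsilon$. Measuring time in units of $1/\epsilon$, so that $T=\epsilon\tau$, their delay equation reads
\begin{equation}
\dot\phi=F(\Delta)-\phi,\qquad \Delta=\frac{Y_1-Y_2}{T},\qquad F(x)=\frac{1+\tanh\beta x}{2}. \label{dde}
\end{equation}
(Our $\Delta$ has the opposite sign to theirs.) A history is a continuous function $[-T,0]\to(0,1)$. The payoff difference $D(\phi)=a/\phi-b/(1-\phi)$ is decreasing, so there is a unique equilibrium $\bar\phi=F(D(\bar\phi))$. We write $f^-(t)=f(t-T)$. The proofs hold for any $a,b>0$, so we may use the symmetry $(\phi,\Delta,a,b)\mapsto(1-\phi,-\Delta,b,a)$.

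The increasing function $\Phi(x)=(2\beta)^{-1}\ln(1+e^{2\beta x})$ satisfies
\begin{equation}
\Phi'=F,\qquad \Phi(x)-\Phi(-x)=x,\qquad e^{-2\beta\Phi(x)}+e^{-2\beta\Phi(-x)}=1. \label{Phi}
\end{equation}
The variables $P=e^t\phi$ and $Q=e^t(1-\phi)$ obey $\dot P=e^tF(\Delta)>0$ and $\dot Q=e^tF(-\Delta)>0$. Solutions therefore remain in $(0,1)$ for all time, and
\begin{equation}
e^{-t}\pi_1(t)\ \text{ and }\ e^{-t}\pi_2(t)\ \text{ are nonincreasing for } t\ge0. \label{mono}
\end{equation}
Throughout, $C$ denotes constants independent of $T$.

\medskip
\emph{Results (convergence)} -- Let $\ell_c=\beta_c/(2\beta)$ and $J_\ell=[e^{-\ell T},1-e^{-\ell T}]$.

\begin{theorem}
Fix $\omega\ge1$ and $\beta>0$.

(a) Let $0<\ell<\ell_c$. For all sufficiently large $T$, every solution of (\ref{dde}) whose history takes values in $J_\ell$ converges to $\bar\phi$.

(b) If $\beta<\beta_c$, then for all sufficiently large $T$ every solution converges to $\bar\phi$.
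\end{theorem}

Part (a) says that at any temperature long memory absorbs every disturbance that does not empty an urn exponentially well.

\medskip
\emph{Results (cycle)} -- In a colder population part (b) fails.

\begin{theorem}
Fix $\omega\ge1$ and $\beta>\beta_c$. For all sufficiently large $T$, equation (\ref{dde}) has a periodic solution such that, as $T\to\infty$,
\begin{equation}
\text{period}=T+\ln\frac T2+o(1),\qquad \max\pi_i=(B+o(1))\sqrt T\,e^{T/2}\quad(i=1,2), \label{cycle}
\end{equation}
where $B>0$ is given by
\begin{equation}
B^2=\frac12\left[b+\frac{\ln(1-e^{-\beta a})}{\beta}\right]\left[a+\frac{\ln(1-e^{-\beta b})}{\beta}\right]. \label{B}
\end{equation}
Every solution whose history is uniformly close enough to that of the periodic solution oscillates forever, and the duration and peak payoffs of each of its cycles satisfy (\ref{cycle}).
\end{theorem}

To this accuracy the period depends on neither the temperature nor the yields. Both brackets in (\ref{B}) vanish at $\beta_c$.

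For comparison we recall the linear theory \cite{BGM15,Pen16,Fun06}. The characteristic equation is $\lambda+1+A(1-e^{-\lambda T})/(\lambda T)=0$. Here $A=\beta(\bar r+\omega/\bar r)$ with $\bar r=\bar\phi/(1-\bar\phi)\in[1,\omega]$, so $A\le\beta(1+\omega)$. A root $\lambda=iy$, $y\neq0$, requires both $y^2=2A/T-1$ and $\sin(yT)/(yT)=-1/A$. Since $\sin z/z>-2/9$, continuation from $A=0$ shows that $\bar\phi$ is stable if $T\ge2A$ or $A\le9/2$. The cycle of Theorem 2 therefore coexists with a stable equilibrium. For $\omega=2$ and $\beta_c<\beta\le3/2$ it exists although the equilibrium is stable at \emph{every} memory length.

\medskip
\emph{Analysis (depth)} -- We first limit how far an urn can be drained in the long run.

\begin{lemma}
For $T\ge1$, every solution eventually satisfies $\pi_1,\pi_2\le CT^2e^{T/2}$, where $C$ depends only on $a,b,\beta$.
\end{lemma}

\begin{proof}
Let $E=Y_2+T\Phi(\Delta)-a\ln\phi-b\ln(1-\phi)$. Differentiation gives
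\[
\dot E=a+b-R,\qquad R:=F(\Delta)\pi_1^-+F(-\Delta)\pi_2^->0 .
\]
Put $Y=\max(Y_1,Y_2)$. For $t\ge T$, (\ref{mono}) gives $\pi_i\le2Y_i$. Since $0\le\Phi(x)-\max(x,0)\le\Phi(0)$ and $-\ln z\le1/z$, we then have $Y\le E\le5Y+T\Phi(0)$.

Let $t\ge3T$, and suppose that $E(t+T)\ge E(t-T)-1$. Then
\begin{equation}
\int_{t-T}^{t+T}R\le\Lambda:=2(a+b)T+1. \label{loss}
\end{equation}
With $d=(T+1)/2$, we claim that $Y(t_0)\le3\Lambda Te^d$ for some $t_0\in[t,t+T]$. If $\Delta$ has no zero in that interval, say $\Delta>0$, then $R\ge\pi_1^-/2$ there, so $Y(t)=Y_1(t)\le2\Lambda$.

Otherwise let $\Delta(t_0)=0$, and suppose $Y_1(t_0)=Y_2(t_0)>3\Lambda Te^d$. There are times $s_i\in[t_0-T,t_0]$ with $\pi_i(s_i)>3\Lambda e^d$. By (\ref{mono}), $\pi_i>3\Lambda$ on $I_i=[s_i-d,s_i]$, so urn $i$ holds less than $1/6$ of the agents during $I_i$. The two intervals are thus disjoint, say $s_1<s_2-d$. For $s\in[s_2-1,s_2]$ we have $s_1-d\le s-T\le s_1$, and hence $\pi_1^-(s)>3\Lambda$. Over the same unit interval $\int F(\Delta)=\int(\dot\phi+\phi)\ge2/3$. This gives $\int R>2\Lambda$, contradicting (\ref{loss}), and the claim follows.

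Since $\dot E\le a+b$, we have shown that $E(t+T)\le\max\{E(t-T)-1,\ CT^2e^{T/2}\}$ for all $t\ge3T$. Hence eventually $E\le CT^2e^{T/2}$, and $\pi_i\le2E$.
\end{proof}

\medskip
\emph{Analysis (convergence)} -- We now build a family of Lyapunov functionals. Their centre $\kappa$ need not be the equilibrium value of $\Delta$, and this freedom is what allows them to reach $\beta_c$.

\begin{lemma}
Fix $\kappa\in\mathbb R$ and $0<\ell'<\ell$ with $a\ell<\Phi(\kappa)$ and $b\ell<\Phi(-\kappa)$. Put $\phi_0=F(\kappa)$ and $k=D(\phi_0)$. For large $T$:

(i) a solution whose history lies in $J_{\ell'}$ never leaves $J_\ell$;

(ii) a solution which eventually stays in $J_\ell$ has all its limit points in the closed interval between $\phi_0$ and $F(k)$.
\end{lemma}

\begin{proof}
Let $v(\phi)=D(\phi)-k$. We construct a continuous, piecewise smooth, increasing function $g$ on $J_\ell$, bounded uniformly in $T$ and with $g(\phi_0)=\kappa$, such that
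\begin{equation}
h(\phi):=Tg'(\phi)\,[F(g(\phi))-\phi]\quad\text{satisfies}\quad h/v>1\quad\text{for }\phi\ne\phi_0. \label{barrier}
\end{equation}
By symmetry it suffices to treat $\phi<\phi_0$, where $v>0$. Choose $a'>a$ and $0<\eta<1/\beta$ with $a'\ell<\Phi(\kappa-\eta)$. Let $f_0=F(\Phi^{-1}(\Phi(\kappa-\eta)-a'\ell))$, and choose $0<\delta<\phi_0$ with $a'(1-\delta/f_0)>a+|k|\delta$. Define $g$ by
\begin{align*}
g(\phi)&=\kappa-\eta(\phi_0-\phi), &&\delta\le\phi\le\phi_0,\\
\Phi(g(\phi))&=\Phi(g(\delta))+\frac{a'}T\ln\frac\phi\delta, &&e^{-\ell T}\le\phi\le\delta .
\end{align*}
On the first interval $F'\le\beta/2$ gives $h\ge T\eta(\phi_0-\phi)/2$, which exceeds $v$ for large $T$. On the second, $F(g)\ge f_0$, so $h=(a'/\phi)(1-\phi/F(g))>a/\phi+|k|\ge v$. This proves (\ref{barrier}).

Along a solution in $J_\ell$, put $q=\Delta-g(\phi)$ and
\[
L=T|q|+T|g(\phi)-\kappa|+\int_{t-T}^t|v|\,ds .
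\]
The quantity $r=Tg'(\phi)[F(\Delta)-F(g(\phi))]$ has the sign of $q$, and $g-\kappa$ has the sign of $-v$. Almost everywhere, $T\frac{d}{dt}g(\phi)=h+r$ and $T\dot q=v-v^--h-r$. Hence
\begin{equation}
\dot L=-[1+\sgn(qv)]\,\big(|h|-|v|+|r|\big)-[1+\sgn(qv^-)]\,|v^-|\le0. \label{Ldot}
\end{equation}

For (i), we have $L(0)\le CTe^{\ell'T}$. Suppose $\phi$ first reaches an end of $J_\ell$ at time $t$. By (\ref{mono}), $t\ge(\ell-\ell')T\ge1$ and $|v|\ge e^{\ell T}/C$ on $[t-1,t]$. For large $T$ this gives $L(t)>L(0)$, a contradiction.

For (ii) we use the invariance principle \cite{Hal93}. As $|\dot\phi|\le1$, the orbit is precompact. Its limit set consists of solutions defined on all of $\mathbb R$, with values in $J_\ell$, along which $L$ is constant. For such a solution (\ref{barrier}) and (\ref{Ldot}) force $qv\le0$ everywhere. Whenever $\phi>\phi_0$ we therefore have $\Delta\ge g(\phi)>\kappa$, so $e^t(\phi-\phi_0)$ increases and $\phi$ stays above $\phi_0$ forever. In the same way, once below $\phi_0$ it stays below. Thus either $\phi\ge\phi_0$ on $\mathbb R$ or $\phi\le\phi_0$ on $\mathbb R$. In the first case $\Delta\le k$, and
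\[
\phi(t)=\int_{-\infty}^te^{s-t}F(\Delta(s))\,ds\le F(k).
\]
In the second case $\phi\ge F(k)$ by the same argument.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $\kappa=(a-b)\ell_c$. By (\ref{betac}), $\Phi(\kappa)=a\ell_c$ and $\Phi(-\kappa)=b\ell_c$, so Lemma 2 applies with any exponent $\ell_1<\ell_c$. In case (a) choose $\ell_1\in(\ell,\ell_c)$. The solution then stays in $J_{\ell_1}$ by Lemma 2(i). In case (b) we have $\ell_c>1/2$, and we choose $\ell_1\in(1/2,\ell_c)$. The solution then eventually stays in $J_{\ell_1}$ by Lemma 1.

In both cases Lemma 2(ii) places its limit points in a compact subinterval of $(0,1)$ which does not depend on $T$. Now apply Lemma 2(ii) again, with $\kappa=D(\bar\phi)$ and a small enough exponent $\ell_2>0$. For large $T$ the solution eventually stays in $J_{\ell_2}$. This time $\phi_0=F(k)=\bar\phi$, so it converges to $\bar\phi$.
\end{proof}

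\medskip
\emph{Analysis (half cycle)} -- We follow the population from the moment at which it is about to rush back into an almost empty urn. A \emph{turning state for urn 1} is a pair of functions $\pi_1>a$, $\pi_2>b$ on $[-T,0]$ such that
\begin{itemize}
\item[(S1)] $(\pi_1-a)(\pi_2-b)\ge ab$, and both $e^{-t}\pi_i$ are nonincreasing;
\item[(S2)] $\Delta(0)=-T^2$, that is, $Y_2(0)=Y_1(0)+T^3$;
\item[(S3)] $\pi_1(0)\ge(1-\frac1T)e^{T/2}\pi_1(-\frac T2)$ and $\pi_2(-\frac{3T}4)\ge(1-\frac1T)e^{T/4}\pi_2(-T)$;
\item[(S4)] $\int_{-T}^{-T/2}(\pi_1-a)\le T^{3/4}$ and $\int_{-T/2}^0(\pi_2-b)\le1$.
\end{itemize}
Its parameters are
\[
M=Y_1(0),\qquad m=\frac{M}{\sqrt{abTe^T}},\qquad \sigma=\frac{\pi_2(-T)}{bT}.
\]
Turning states for urn 2 are defined by exchanging the urns.

The payoffs of a true history satisfy $(\pi_1-a)(\pi_2-b)=ab$. We allow inequality so that the turning states form a convex set. Given a turning state, we solve (\ref{dde}) from $\phi(0)=a/\pi_1(0)$, using the pair as the remembered payoffs. By (S1), $\pi_2(0+)\le\pi_2(0)$, so (\ref{mono}) holds on $[-T,\infty)$.

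Define constants $c_i$ and $p_i>0$ by
\[
\Phi(c_1)=a/2,\qquad \Phi(c_2)=b/2,\qquad p_1=\Phi(-c_1)/b,\qquad p_2=\Phi(-c_2)/a .
\]

\begin{lemma}
Start from a turning state for urn 1 with $(\sigma,m)$ in a fixed compact subset of $(0,\infty)^2$. For large $T$ there is a first time $H>T/2$ at which $\Delta=T^2$, and $\Delta$ is strictly decreasing near $H$. The payoffs on $[H-T,H]$, shifted to $[-T,0]$, form a turning state for urn 2. Its parameters $\sigma',M'$ satisfy, uniformly as $T\to\infty$,
\begin{align}
H&=\ln\left[\frac Mb\left(1+\frac{p_1}\sigma\right)\right]+o(1), \label{H}\\
\sigma'&=m^2\left(1+\frac{p_1}\sigma\right)+o(1), \label{sig}\\
M'&=M+T\,[c_1-a\sigma'+o(1)]. \label{M}
\end{align}
The supremum of each payoff over $(0,H]$ is $M(1+o(1))$.
\end{lemma}

\begin{proof}
Conditions (S1), (S3) and (S4) give
\begin{equation}
\pi_1(t)=Me^t(1+O(1/T))\ \text{ on }[-T/2,0],\qquad \pi_2^-(t)=b\sigma Te^t(1+O(1/T))\ \text{ on }[0,T/4]. \label{past}
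\end{equation}
Also $\pi_2(t)\le2be^t$ for $t>0$, and $\int_0^t\pi_1^-\le at+T^{3/4}$ for $t\le T/2$. We insert these in
\begin{equation}
T\Delta(t)=-T^3+\int_0^t(\pi_1-\pi_2-\pi_1^-+\pi_2^-)\,ds. \label{book}
\end{equation}
In terms of the increasing function $N(t)=-T^2+T^{-1}\int_0^t\pi_1$, the result is
\begin{equation}
\Delta(t)=N(t)+b\sigma(e^t-1)+O(T^{-1/4}+e^t/T),\qquad 0\le t\le T/4. \label{split}
\end{equation}

\emph{Step 1: the rush.} Let $t_1=1/T$. On $[0,t_1]$ we have $|\Delta-N|\le\theta:=CT^{-1/4}$. Integrating $\frac d{dt}\ln P=F(\Delta)/\phi=(T/a)F(\Delta)\dot N$ gives
\[
\Phi(N(t_1)-\theta)-\Phi(-T^2-\theta)\le\frac aT\ln\frac{P(t_1)}{P(0)}\le\Phi(N(t_1)+\theta).
\]
Here $\ln P(0)=-T/2+O(\ln T)$ and $P(t_1)\le e^{t_1}$, so the left inequality yields $N(t_1)\le c_1+o(1)$. It follows that $at_1/P(t_1)\le\int_0^{t_1}\pi_1\le2T^3$, and so $P(t_1)\ge a/(2T^4)$. The right inequality now yields the matching lower bound, and
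\begin{equation}
N(t_1)=c_1+o(1). \label{over}
\end{equation}

\emph{Step 2: forgetting begins.} By (\ref{split}) and (\ref{over}), on $[t_1,T/4]$ we have $\Delta\ge c_1-1+b\sigma(e^t-1)/2$. Since $F(-x)\le e^{-2\beta x}$, this gives
\begin{equation}
\dot Q\le C\exp(t-\beta b\sigma e^t),\qquad \dot P\ge F(c_1-1)e^t. \label{PQ}
\end{equation}
Thus $Q$ is bounded, and
\begin{equation}
\pi_1-a=\frac{aQ}P\le\frac{C}{T^{-4}+e^t-e^{t_1}}. \label{tail}
\end{equation}
The integral of the right side over $[t_1,\infty)$ is $O(\ln T)$. Hence $N=c_1+o(1)$ uniformly on $[t_1,\ln T]$. Using (\ref{split}) on bounded intervals and (\ref{PQ}) for the tail,
\begin{equation}
Q(T/4)=1+\int_0^\infty e^tF\big(-c_1-b\sigma(e^t-1)\big)\,dt+o(1)=1+\frac{p_1}\sigma+o(1). \label{Q}
\end{equation}

\emph{Step 3: urn 2 drains.} The ratio $(e^t-1)^{-1}\int_0^t\pi_2^-$ is a running weighted mean of the nonincreasing function $e^{-t}\pi_2^-$, so it is nonincreasing. At $t=T/2$ the integral is at least $M$, by (S2) and (S4). On $[T/4,T/2]$, equation (\ref{book}) therefore gives
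\[
T\Delta\ge-T^3+Me^{-T/2}(e^t-1)-2be^t-O(T)>T^3,
\]
because $Me^{-T/2}$ is of order $\sqrt T$.

For the moment let $H$ be the earlier of $T/2+\ln T$ and the first time after $T/2$ at which $\Delta=T^2$. On $[T/4,H]$ we have $\Delta\ge T^2$, so $\dot Q\le e^{T-2\beta T^2}$ and (\ref{tail}) continues to hold. Together with (\ref{PQ}), this shows that
\begin{equation}
Q(t)=Q(H)(1+O(T^{-2})),\qquad \tfrac14\ln T\le t\le H. \label{flat}
\end{equation}
For $t\in[T/2,H]$, equations (\ref{over}) and (\ref{tail}) give $\int_0^t\pi_1=T^3+Tc_1+aT/2+o(T)$. Likewise (S4) and (\ref{past}) give $\int_0^t\pi_1^-=aT/2+Me^{t-T}+o(T)$, since $Me^{t-T}=O(T^{3/2})$. Hence, using (S4) and (\ref{flat}) for $Y_2$,
\begin{equation}
Y_1(t)=M+T^3+Tc_1-Me^{t-T}+o(T),\qquad Y_2(t)=\frac{be^t}{Q(H)}(1+o(1)). \label{Y}
\end{equation}
As $Y_2(H)\le Y_1(H)$, we find $e^H=O(M)$. Thus $H<T/2+\ln T$, and so $Y_2(H)=Y_1(H)-T^3$. With (\ref{Q}) this proves (\ref{H}); in particular $H=\frac T2+\frac12\ln T+O(1)$. By (\ref{past}), $\sigma'=\pi_1(H-T)/(aT)=Me^{H-T}/(aT)+o(1)$, which proves (\ref{sig}). Since $M'=Y_2(H)$, equation (\ref{M}) follows from the first formula in (\ref{Y}). The claim about the suprema follows from (\ref{mono}), (\ref{past}), (\ref{tail}) and (\ref{flat}).

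\emph{Step 4: the new state.} Conditions (S1) and (S2) hold by construction. The first part of (S3) holds strictly, by (\ref{flat}). Since $[H-T,H-3T/4]\subset[-T/2,0]$, the second part follows from (\ref{mono}) and the first part of the old (S3), and it is strict if that was. Both parts of (S4) hold strictly, because
\[
\int_{H-T}^{H-T/2}(\pi_2-b)\le1+2be^{H-T/2}=O(T^{1/2}),\qquad \int_{H-T/2}^H(\pi_1-a)=O(T^{-1/2}),
\]
the latter by (\ref{tail}). Finally, near $H$ we have $\pi_2\ge M/2$ and $\pi_1\le2a$, while (S1) and (S4) give $\pi_2^-\le2(b+1)$. By (\ref{book}), $\Delta$ is strictly decreasing there.
\end{proof}

\medskip
\emph{Analysis (full cycle)} -- From (\ref{Phi}),
\begin{equation}
c_1=\frac a2-bp_1,\quad c_2=\frac b2-ap_2,\quad p_1=-\frac{\ln(1-e^{-\beta a})}{2\beta b},\quad p_2=-\frac{\ln(1-e^{-\beta b})}{2\beta a}. \label{cp}
\end{equation}
Each of the conditions $p_1<1/2$ and $p_2<1/2$ is equivalent to $\beta>\beta_c$. This is where the critical temperature enters for the second time.

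\begin{proof}[Proof of Theorem 2]
Lemma 3, followed by its mirror image, defines a return map $\mathcal R$ on turning states for urn 1. Put
\[
\tilde\sigma=m^2(1+p_1/\sigma),\qquad S=m^2(1+p_2/\tilde\sigma),\qquad \Gamma=c_1+c_2-a\tilde\sigma-bS .
\]
The parameters after the return are
\[
\sigma''=S(\sigma,m)+o(1),\qquad m''=m+\zeta\,[\Gamma(\sigma,m)+o(1)],\qquad \zeta:=\frac{T}{\sqrt{abTe^T}}\to0 .
\]
Define $\rho(m)>\max(p_1,p_2)$ by $(\rho-p_1)(\rho-p_2)=m^2\rho$. This function is smooth and $\rho'>0$. On the curve $\sigma=\rho(m)-p_1$, direct substitution and (\ref{cp}) give
\[
\tilde\sigma=\rho-p_2,\qquad S=\sigma,\qquad \partial_\sigma S=\frac{p_1p_2}{\rho^2},\qquad \Gamma=(a+b)\left(\tfrac12-\rho\right).
\]
Because $\beta>\beta_c$, this curve contains a point with $\rho=1/2$, namely
\[
\sigma_*=\tfrac12-p_1,\qquad m_*^2=2\left(\tfrac12-p_1\right)\left(\tfrac12-p_2\right).
\]
Let $x=m-m_*$ and $y=\sigma-\sigma_*-\rho'(m_*)x$, and let $\Pi$ be the parallelogram $|x|\le\eta$, $|y|\le\eta^{3/2}$. With $\gamma=(a+b)\rho'(m_*)>0$, on $\Pi$ we have
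\[
y''=4p_1p_2\,y+O(\eta^2)+o(1),\qquad x''=(1-\zeta\gamma)x+\zeta\,[O(\eta^{3/2})+o(1)].
\]
Since $4p_1p_2<1$, for each small $\eta$ and all large $T$ the new parameters lie in the interior of $\Pi$. This remains true if we let $\eta\to0$ slowly enough as $T\to\infty$, and we do so.

Let $\mathcal K$ be the set of continuous turning states for urn 1 with parameters in $\Pi$. It is closed and convex in the uniform norm, because $\sigma$ and $m$ are linear in $(\pi_1,\pi_2)$. If $H'$ is the length of the second half cycle, then (\ref{H}) gives
\begin{equation}
H+H'=\ln\frac{M^2}{ab}+\ln\frac{1}{4(\frac12-p_1)(\frac12-p_2)}+o(1)=T+\ln\frac T2+o(1). \label{period}
\end{equation}
This exceeds $T$, so the returned state consists of the payoffs of a true solution segment, on which $|\dot\phi|\le1$ and $\pi_i\le2M$. Hence $\mathcal R$ maps $\mathcal K$ into a precompact subset of itself. It is continuous, because solutions depend continuously on the state and $\Delta$ crosses the levels $\pm T^2$ strictly.

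To see that $\mathcal K$ is not empty, take $\pi_1=\max(a+T^{-1/2},Xe^t)$, with $X$ chosen so that $m=m_*$. Take $\pi_2=b\sigma_*Te^{t+T}$ for $t\le f$ and $\pi_2=b+ab/(\pi_1-a)$ for $t>f$. For large $T$ and any $f\in[-3T/4,-T/2]$, conditions (S1), (S3) and (S4) hold. As $f$ crosses this interval, $Y_2(0)$ grows continuously from order $Te^{T/4}$ to order $Te^{T/2}$, so (S2) holds for some $f$. The image of this state under $\mathcal R$ lies in $\mathcal K$.

Schauder's theorem now gives a fixed point of $\mathcal R$, which is the history of a periodic solution of (\ref{dde}). Its period is (\ref{period}). By Lemma 3 its peak payoffs are $(m_*+o(1))\sqrt{abTe^T}$, and $abm_*^2=B^2$ by (\ref{cp}). The same estimates hold for every cycle of every solution starting in $\mathcal K$.

At the fixed point the parameters are interior to $\Pi$, and Step 4 shows that (S3) and (S4) are strict. A solution with a nearby history has $\Delta=-T^2$ at a time close to the period. At that time it satisfies (S1) by (\ref{mono}), and the remaining conditions by continuity. It has therefore entered $\mathcal K$, and it returns there forever.
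\end{proof}

\medskip
\emph{Conclusion} -- In the delay equation of the yield sharing game, sufficiently long memory brings every population to rest when $\beta<\beta_c$, and fails to do so when $\beta>\beta_c$. The threshold comes from comparing two depths. Disturbances that drain an urn less deeply than $e^{-\ell_cT}$, on the exponential scale, die out. The window leaves time to drain each urn repeatedly to about $e^{-T/2}$ and no further. The two depths agree at $\beta_c$.

Several questions remain open. We have not treated $\beta=\beta_c$, estimated how large $T$ must be, or shown that the cycle is unique or attracting. We expect, but have not proved, that the exponent $\ell_c$ in Theorem 1(a) is optimal for every $\beta>\beta_c$. A population of $n$ agents can resolve the cycle only if $n\gg\sqrt Te^{T/2}$. This suggests that in the finite stochastic game, the memory needed to calm a cold crowd after its worst shock grows like $\ln n$.

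\end{document}
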